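\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\Rbest}{\E\big[\|\bff-\hat{\bff}_{\mathrm{best}}\|^2\big]}
\newcommand{\Rstack}{\E\big[\|\bff-\hat{\bff}_{\mathrm{stack}}\|^2\big]}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Reverse Oracle Inequalities for Model Selection}
\author{Claude}
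\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual benchmark for selecting or combining regression models is the oracle, that is, the candidate with the smallest population risk. Oracle inequalities limit how much worse than the oracle a data-selected model can be. In this paper, we ask whether it can be better, a question left open by Chen, Klusowski and Tan even for AIC and nested regressions. We work with least squares fits, a fixed design and Gaussian noise. For nested models the answer is no, for every regression function and every criterion that is monotone in the empirical risk. The same holds for pruned decision trees and for any other union-closed collection in an orthogonal basis. For $M$ arbitrary subspaces, selection can beat the oracle, but under any penalty its gain is at most $2\sigma^2\log(M)/n$, and the constant $2$ is sharp. Furthermore, however many models there are, the risk of selection is at least a universal constant times the oracle risk. Improvements over the oracle, such as those obtained by stacking, thus become improvements over all penalized selection rules at once.
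\end{abstract}

\section{Introduction}

An analyst who has fitted regression models $\hat\mu_1,\hat\mu_2,\dots,\hat\mu_M$ can mean two things by the best of them. In practice, it is the model that minimizes a criterion such as AIC or BIC. In theory, it is the \emph{oracle}, the model whose population risk is smallest. A large literature shows that the first is not much worse than the second \citep{kneip1994,foster1994,birge2001}, and the oracle risk is often called the ideal risk \citep{donoho1994}.

The name suggests that selection cannot do better, but this does not follow from the definition. The oracle knows the regression function and must commit to a model before the noise is drawn. A criterion sees the noise, and might steer towards whichever model happens to fit well in the sample at hand.

The issue was raised by \citet{chen2023} in their study of the stacked regressions of \citet{breiman1996a}. They proved that a version of stacking has smaller risk than the data-selected model, whereas work on aggregation compares with the oracle, and they asked which benchmark is harder to beat. In their Section 8.3 they point out that the answer is unknown even for nested regressions. They also explain that an answer in favor of the oracle would be stronger than the known nonnegativity of excess optimism \citep{mikkelsen2018,tibshirani2019}.

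In this paper, we settle the nested case and then treat arbitrary collections of linear models. The following statements hold for every regression function, noise level and sample size.
\begin{enumerate}[(i)]
\item Among nested models, the data-selected model never has smaller risk than the oracle. For AIC and BIC its risk is strictly larger.
\item Among $M$ arbitrary models, penalized selection gains at most $2\sigma^2\log(M)/n$ over the oracle, whatever the dimensions of the models.
\item The risk of penalized selection is at least a universal constant times the oracle risk, whatever the number of models.
\end{enumerate}
Statement (i) can fail for three non-nested models, the constant $2$ in (ii) is optimal, and the constant in (iii) cannot exceed $1/2$. Statement (iii) applies in particular to best subset selection with any design matrix. We call these results \emph{reverse oracle inequalities}.

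Our proof of (i) rests on an exact formula for the risk of selection in terms of the models that come close to being selected. For (iii), we use the fact that a penalized criterion couples the noise with the selected model in an optimal way, and we test this optimality against a coupling built from Gaussian channels.

\section{Preliminaries}

We observe
\[
y_i=f(\mathbf{x}_i)+\sigma\varepsilon_i,\qquad i=1,2,\dots,n,
\]
where the design points are deterministic, $\sigma>0$, and the $\varepsilon_i$ are independent $\N(0,1)$ variables. Let $\by$ and $\bff$ be the vectors of responses and of their means. Following \citet{chen2023}, we write $\langle\mathbf{a},\mathbf{b}\rangle=\frac1n\sum_i a_ib_i$ and $\|\mathbf{a}\|^2=\langle\mathbf{a},\mathbf{a}\rangle$. The Euclidean norm and inner product are denoted by $|a|$ and $a\cdot b$. Nothing is assumed about $f$.

\subsection{Regression Models}

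Let $\mathcal{A}_1,\dots,\mathcal{A}_M$ be distinct linear subspaces of $\R^n$ with dimensions $d_1,\dots,d_M$, chosen without looking at $\by$. One of them may be the null model $\{\mathbf{0}\}$. Let $\bmu_k$ and $\bff_k$ be the orthogonal projections of $\by$ and $\bff$ onto $\mathcal{A}_k$. The empirical and population risks of model $k$ are
\[
R_k=\|\by-\bmu_k\|^2,\qquad r_k=\E\big[\|\bff-\bmu_k\|^2\big]=\|\bff-\bff_k\|^2+\frac{\sigma^2d_k}{n}.
\]
We write $R_\perp$ for the empirical risk of the projection onto $\mathcal{A}_1+\dots+\mathcal{A}_M$.

The collection is \emph{orthogonal} if $\mathcal{A}_k=\operatorname{span}\{\bpsi_l:l\in A_k\}$ for a common orthonormal system $\{\bpsi_l\}$ and some index sets $A_k$. In this case $r_k=r(A_k)$, where
\[
r(A)=\|\bff\|^2+\sum_{l\in A}\Big(\frac{\sigma^2}{n}-\langle\bff,\bpsi_l\rangle^2\Big).
\]
An orthogonal collection is \emph{union-closed} if every union $A_j\cup A_k$ is again one of the index sets.

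\subsection{Examples of Union-closed Collections}

Nested regressions are union-closed for any design, by Gram--Schmidt orthogonalization. So is the collection of all pruned subtrees of a fixed decision tree. Here the basis consists of the constant and one contrast per internal node, and the union of two pruned subtrees is a pruned subtree. Further examples are the hierarchical models of a balanced factorial design and all subsets of an orthogonal design.

\section{Choosing a Single Model}

\subsection{Oracle Best Single Model}

The \emph{oracle best single model} has index $m^*\in\argmin_k r_k$, and its risk is $r^*=\min_k r_k$. Throughout, the oracle and the analyst choose from the same list. (If only the analyst may use the null model, then AIC can beat the oracle at $f=0$ for a trivial reason.)

\subsection{Data-selected Best Single Model}

The \emph{data-selected best single model} is $\hat{\bff}_{\mathrm{best}}=\bmu_{\hat m}$, where $\hat m$ minimizes a criterion and ties go to the smallest index. A \emph{penalized criterion} has the form
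\begin{equation}\label{eq:pen}
\hat m\in\argmin_{1\le k\le M}\; R_k+\pi_k,
\end{equation}
where $\pi_1,\dots,\pi_M$ are arbitrary real numbers. The choice $\pi_k=\lambda\sigma^2d_k/n$ gives AIC for $\lambda=2$ and BIC for $\lambda=\log(n)$. It also gives cost-complexity pruning and best subset selection.

More generally, a \emph{monotone criterion} has the form
\begin{equation}\label{eq:mon}
\hat m\in\argmin_{1\le k\le M}\; g_k(R_k,R_\perp),
\end{equation}
where each $g_k$ is measurable and nondecreasing in its first argument. This covers the common criteria that do not require $\sigma^2$ to be known, including Mallows's $C_p$ with estimated variance, the logarithmic forms of AIC and BIC, and generalized cross-validation.

\section{Main Results}

Our first result answers the question of \citet{chen2023}. It needs no separation between the dimensions of the models.

\begin{theorem}\label{thm:nested}
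Suppose that the models are nested or, more generally, union-closed. Then, for every monotone criterion \eqref{eq:mon},
\[
\Rbest\ge r^*.
\]
For a penalized criterion \eqref{eq:pen}, the inequality is strict unless the largest model is selected almost surely. In particular, it is strict if $M\ge2$ and $\pi_k=\lambda\sigma^2d_k/n$ with $\lambda>0$.
\end{theorem}

Letting $\pi_{m^*}\to-\infty$ shows that $r^*$ is exactly the infimum of the risk over all penalties. Even an analyst who knows $f$ and tunes the penalty accordingly gains nothing from seeing the data.

Our second result makes no assumption on the subspaces.

\begin{theorem}\label{thm:general}
For every collection of subspaces and every penalized criterion \eqref{eq:pen},
\begin{equation}\label{eq:additive}
\Rbest\ge-\frac{2\sigma^2}{n}\log\sum_{k=1}^M\exp\Big(-\frac{nr_k}{2\sigma^2}\Big)\ge r^*-\frac{2\sigma^2\log(M)}{n}.
\end{equation}
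Furthermore, there is a universal constant $c>0$ such that
\begin{equation}\label{eq:multiplicative}
\Rbest\ge c\,\E[r_{\hat m}]\ge c\,r^*.
\end{equation}
One may take $c=10^{-5}$ in general, and $c=1/2$ for orthogonal collections.
\end{theorem}

The two bounds are complementary. The first has leading constant one, and only models of nearly optimal risk contribute much to its remainder. The second remains informative when there are exponentially many such models. By conditioning, both also hold for penalties that depend on $R_\perp$. The next result shows that neither bound can be improved to the conclusion of Theorem \ref{thm:nested}.

\begin{theorem}\label{thm:sharp}
Let $\pi_k=\lambda\sigma^2d_k/n$ for any $\lambda$.
\begin{enumerate}[(i)]
\item For each $M\ge3$, there are an orthogonal collection of $M$ models and a sequence of regression functions along which
\[
\frac{n}{\sigma^2}\Big(r^*-\Rbest\Big)\to\E\Big[\Big(\max_{1\le k\le M}\varepsilon_k\Big)^2\Big]-1.
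\]
The limit equals $\sqrt3/(2\pi)$ for $M=3$, and $(2+o(1))\log(M)$ as $M\to\infty$.
\item For each $\eta>0$, there are a sample size, a collection of subspaces and a regression function such that $r^*>0$ and $\Rbest\le(1/2+\eta)\,r^*$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:rules}
Theorems \ref{thm:nested} and \ref{thm:general} are false for general selection rules. If $f=0$ and the models are the $n$ coordinate axes, then choosing the smallest $|y_i|$ gives risk $o(r^*)$. Even a significance test can beat the oracle among nested models. Take $n=2$, $\sigma=1$ and $\bff=(0,\sqrt2)$, so that the null and full models have equal risk, and select the full model when $|y_2|>t$. The risk of this rule is $r^*-\frac12\E[(\varepsilon_2^2-1)\mathbf{1}(|y_2|\le t)]$, which is less than $r^*$ for $0<t\le\sqrt2-1$.
\end{remark}

The proofs use three different properties of a criterion. First, in an orthogonal collection, increasing one squared coefficient amounts to handicapping every model that omits it. This leads to the risk formula of Section \ref{sec:enlarged}. Second, once the fit $\bmu_k$ is fixed, the residual vectors for which model $k$ is selected form a convex set. The Brascamp--Lieb inequality then limits how much of the noise can end up in the residual, which gives \eqref{eq:additive}. Third, no other coupling of the noise with the selected model has a smaller expected criterion. We exploit this in Section \ref{sec:size} to obtain \eqref{eq:multiplicative}.

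\subsection{Connections to Pretest Estimators}

With two nested models, $\hat{\bff}_{\mathrm{best}}$ is a pretest estimator, and Theorem \ref{thm:nested} reduces to a classical fact: its risk lies above the smaller of the restricted and unrestricted risks. This fact underlies the minimax regret critical values of \citet{sawa1973} and \citet{brook1976}, and it covers coordinatewise hard thresholding by summation. \citet{magnus2002} gives a corresponding bound for monotone shrinkage of one normal mean. We borrow from this literature a pair of chi-squared identities \citep{judge1978}.

With more models, the decisions to keep different coefficients are dependent. A coordinatewise bound then only compares selection with the best of \emph{all} subsets, whose risk can be far below $r^*$. The new step is to show that the coordinatewise terms fit together into a single model.

\section{Reduction to a Randomly Enlarged Model}\label{sec:enlarged}

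Consider an orthogonal collection and a monotone criterion. For $t\ge0$, call model $k$ a \emph{$t$-contender} if it would be selected after adding $\sigma^2t/n$ to the empirical risk of every other model, with $R_\perp$ unchanged. For a penalized criterion these are, up to ties, the models within $\sigma^2t/n$ of the minimum. Define
\[
\hat A(t)=\bigcup\big\{A_k: k\text{ is a $t$-contender}\big\}.
\]
This set grows with $t$, starting from $\hat A(0)=A_{\hat m}$.

\begin{theorem}\label{thm:identity}
Let $T_1$ and $T_2$ be chi-squared variables with two degrees of freedom, independent of each other and of the data. For every orthogonal collection and every monotone criterion,
\begin{equation}\label{eq:identity}
\Rbest=\E\big[r(\hat A(T_1))\big]+\E\Bigg[\sum_{l\in\hat A(T_1+T_2)\setminus\hat A(T_1)}\langle\bff,\bpsi_l\rangle^2\Bigg].
\end{equation}
\end{theorem}

The first term evaluates the enlarged model $\hat A(T_1)$ as though it had been fixed in advance, and the second term is nonnegative. In a union-closed collection the enlarged model is itself a candidate, so it cannot beat the oracle. The formula also explains Theorem \ref{thm:sharp}(i): in an orthogonal basis, \emph{selection can beat the oracle only if some union of candidates does.}

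\section{Size and Stability of the Selected Model}\label{sec:size}

The loss of the selected model is never less than its approximation error $\|\bff-\bff_{\hat m}\|^2$. To prove \eqref{eq:multiplicative}, we must therefore show that selection also pays for its expected dimension $D=\E[d_{\hat m}]$.

We prove somewhat more. Let $v$ be the projection onto $\mathcal{A}_{\hat m}$ of a standard Gaussian vector that is independent of the data, so that $\E|v|^2=D$. Its rate-distortion function is
\[
\mathcal{I}(\epsilon)=\inf\big\{I(v;\zeta):\E|v-\zeta|^2\le\epsilon D\big\},\qquad 0<\epsilon<1,
\]
where $I(\cdot\,;\cdot)$ is mutual information and $\zeta$ ranges over random vectors coupled with $v$. If the same model is always selected, then $\mathcal{I}(\epsilon)=(D/2)\log(1/\epsilon)$. In general, $\mathcal{I}(\epsilon)$ also reflects how much the selected subspace varies between samples, so it measures instability in the spirit of \citet{breiman1996b}.

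\begin{theorem}\label{thm:size}
For every collection of subspaces and every penalized criterion,
\[
\Rbest\ge\frac{\sigma^2}{n}\max\Bigg\{\frac{\E[d_{\hat m}]}{54675},\;\sup_{0<\epsilon<1}\frac{\epsilon^2\,\mathcal{I}(\epsilon)}{6075}\Bigg\}.
\]
\end{theorem}

A count of degrees of freedom cannot give such a bound. For example, soft thresholding at level $t\sigma$ has degrees of freedom equal to its expected number of nonzero coefficients. Yet at $f=0$ its risk per degree of freedom is only of order $\sigma^2/(nt^2)$ for large $t$.

Our argument is global instead. Suppose that we can move the noise vector along the selected subspace while keeping its distribution Gaussian. The expected minimum of the criterion cannot change. On the other hand, the move lowers the criterion at second order, and the first-order term that must offset this is controlled by the risk (Lemma \ref{lem:exchange}).

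The difficulty is that the subspace depends on the noise in an arbitrary way. We first transport the noise so that it is independent of a fine description of $v$, and then resample that description at a coarser scale (Lemma \ref{lem:coupling}). The use of two scales is modeled on the proof of the majorizing measure theorem \citep{talagrand1987}; see \citet{liu2025} for a rate-distortion form of that theory.

\begin{remark}
The proof of Theorem \ref{thm:size} does not use the finiteness of $M$. This theorem and the general case of \eqref{eq:multiplicative} hold for infinite collections, provided that the penalties are bounded below and a minimizer exists and can be chosen measurably. Least squares over any union of $d$-dimensional subspaces thus has risk at least $c\sigma^2d/n$ at every $f$.
\end{remark}

\section{Relationship to Oracle Inequalities and Stacking}

\subsection{Oracle Inequalities and Earlier Lower Bounds}

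Our results make the classical oracle inequalities two-sided. For AIC and $M\ge2$ nested models, Theorem \ref{thm:nested} and the upper bound of \citet{kneip1994} give
\[
0<\Rbest-r^*\le\frac{C\sigma^2}{n}\sqrt{1+\frac{nr^*}{\sigma^2}}.
\]
Here and below, $C$ denotes a universal constant. For best subset selection among $p\ge2$ arbitrary covariates, with $\lambda$ a suitable multiple of $\log(p)$, Theorem \ref{thm:general} and the upper bound of \citet{birge2001} give
\[
c\,r^*\le\Rbest\le C\log(p)\Big(r^*+\frac{\sigma^2}{n}\Big).
\]

Most earlier lower bounds for selection concern a least favorable regression function \citep{foster1994,donoho1994,bellec2018} or penalties that are too small \citep{birge2007}. Bounds that hold at each regression function are available for least squares with a convex constraint or penalty \citep{chatterjee2014,bellec2017,kur2021}, but \eqref{eq:pen} is not a convex program. A union bound applies to every selection rule, at the cost of replacing $\log(M)$ in \eqref{eq:additive} by a term of order $\sqrt{\log(M)\max_kd_k}+\log(M)$. Like the bias bounds of \citet{russo2016}, our proof of \eqref{eq:additive} passes through the entropy of $\hat m$. Convexity is what removes the dimension.

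Closest to Theorem \ref{thm:nested} are the results of \citet{mikkelsen2018} and \citet{tibshirani2019}. Let $\hat R_k=R_k+2\sigma^2d_k/n-\sigma^2$ be the unbiased estimate of $r_k$. They imply that the risk of AIC is at least $\E[\min_k\hat R_k]$. For union-closed collections, Theorem \ref{thm:nested} raises this to $\min_k\E[\hat R_k]$.

\subsection{Stacking Versus Selection}

The advantage of combining models is often measured between two oracles \citep{pengyang2022,cui2026}. We can now turn such a comparison into one between estimators. Suppose that the null model is a candidate. Let $r^\circ$ be the smallest risk of $\sum_k\alpha_k\bmu_k$ over fixed weights $\balpha$ in the probability simplex. Let $\hat{\bff}_{\mathrm{stack}}=\sum_k\hat\alpha_k\bmu_k$, where $\hat{\balpha}$ minimizes
\[
\Bigg\|\by-\sum_{k=1}^M\alpha_k\bmu_k\Bigg\|^2+\frac{2\sigma^2}{n}\sum_{k=1}^M\alpha_kd_k
\]
over the simplex. For nested models, this is the estimator of \citet{chen2023} with $\tau=\lambda=1$ in their notation. We write $\hat s$ for the number of non-null models with positive weight.

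\begin{theorem}\label{thm:stack}
For nested models, $\Rstack\ge r^\circ$, and every monotone criterion satisfies
\[
\Rbest-\Rstack\ge r^*-r^\circ-\frac{4\sigma^2\E[\hat s]}{n}.
\]
For arbitrary subspaces, every penalized criterion satisfies
\[
\Rbest-\Rstack\ge r^*-r^\circ-\frac{C\sigma^2M}{n}.
\]
In both cases, if $d_{m^*}\ge1$, then
\[
r^*-r^\circ\ge\frac{\sigma^2}{n}\,\frac{d_{m^*}^2}{d_{m^*}+n\|\bff\|^2/\sigma^2}.
\]
\end{theorem}

The dominance theorem of \citet{chen2023} holds at every $f$, but it requires well-separated nested models and a stack tailored to the competing criterion. Theorem \ref{thm:stack} gives an improvement only when the oracle gap exceeds the remainder. In that case, a single stacked estimator improves on all criteria simultaneously.

\section{Discussion and Conclusion}

The oracle risk is a lower bound for model selection at every regression function. It is an exact bound for nested and union-closed collections. For arbitrary subspaces, it is a bound up to $2\sigma^2\log(M)/n$, and also up to a constant factor. In the setting of \citet{chen2023}, the oracle is therefore the more demanding of the two benchmarks.

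We have not determined the best constant in \eqref{eq:multiplicative}. It lies between $10^{-5}$ and $1/2$, and we conjecture that it equals $1/2$. This would follow from the inequality $\Rbest\ge\sigma^2\E[d_{\hat m}]/n$, which we can prove only for orthogonal collections. Our proofs also rely on Gaussian noise and a fixed design. They do not cover ordinary cross-validation or greedy search, and Remark \ref{rmk:rules} shows that any extension must use the particular form of the rule.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

In this section, we prove the results stated above. We divide $\by$ and $\bff$ by $\sigma$ and write the model as $y=\theta+z$ with $z\sim\N(0,I_n)$. All risks and penalties are multiplied by $n/\sigma^2$ and keep their names. Let $P_k$ be the projection onto $\mathcal{A}_k$ and let $Q_k=I_n-P_k$. Then
\begin{equation}\label{eq:loss}
R_k=|Q_ky|^2,\qquad r_k=|Q_k\theta|^2+d_k,\qquad |P_ky-\theta|^2=|Q_k\theta|^2+|P_kz|^2.
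\end{equation}
We write $P=P_{\hat m}$, and $L=\E|Py-\theta|^2$ for the risk of selection. A penalized criterion maximizes $|P_ky|^2-\pi_k$. For an orthogonal collection, $y_l$ and $\theta_l$ denote the coordinates along $\bpsi_l/\sqrt n$, and $U=\bigcup_kA_k$.

\begin{proof}[Proof of Theorem \ref{thm:identity}]
We need two lemmas. The first is classical \citep{judge1978}.

\begin{lemma}\label{lem:chisq}
Let $Y\sim\N(a,1)$ be independent of $(T_1,T_2)$, and let $h$ be bounded and measurable. Then
\begin{align*}
\E[Yh(Y^2)]&=a\,\E[h(Y^2+T_1)],\\
\E[Y^2h(Y^2)]&=\E[h(Y^2+T_1)]+a^2\,\E[h(Y^2+T_1+T_2)].
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chisq}]
Each side integrates $h$ against a finite signed measure on $[0,\infty)$, so it suffices to take $h(u)=e^{-su}$ with $s\ge0$. Put $\kappa=1/(1+2s)=\E[e^{-sT_1}]$. Reweighting the law of $Y$ by $e^{-sY^2}$ gives $\N(\kappa a,\kappa)$. Its first two moments are $\kappa a$ and $\kappa+\kappa^2a^2$, as required.
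\end{proof}

Since $R_k=R_\perp+\sum_{l\in U\setminus A_k}y_l^2$, the index $\hat m$ is a function of the independent variables $R_\perp$ and $y_l^2$, $l\in U$.

\begin{lemma}\label{lem:bump}
Let $l\in U$ and $t\ge0$. The model selected after replacing $y_l^2$ by $y_l^2+t$ contains $l$ if and only if $l\in\hat A(t)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
Let $G_k(x)=(g_k(x,R_\perp),k)$, and order such pairs lexicographically. Each $G_k$ is nondecreasing, and $k$ is a $t$-contender exactly when $G_k(R_k)<G_j(R_j+t)$ for all $j\ne k$. After the replacement, the empirical risks are $R_j'=R_j+t\,\mathbf{1}(l\notin A_j)$.

Suppose that the new winner $k$ contains $l$. Then $G_k(R_k)<G_j(R'_j)\le G_j(R_j+t)$ for all $j\neq k$, so $k$ is a $t$-contender and $l\in\hat A(t)$. Conversely, suppose that some $t$-contender $k$ contains $l$. For every $j$ with $l\notin A_j$, we have $G_k(R_k')=G_k(R_k)<G_j(R_j+t)=G_j(R_j')$. No such $j$ can be the new winner.
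\end{proof}

The loss of the selected model is
\[
|Py-\theta|^2=|\theta|^2+\sum_{l\in U}(y_l^2-2\theta_ly_l)\mathbf{1}(l\in A_{\hat m}).
\]
Put $p_l=\PP(l\in\hat A(T_1))$ and $p_l'=\PP(l\in\hat A(T_1+T_2))$. Apply Lemma \ref{lem:chisq} to $y_l$, conditionally on the other variables, and then apply Lemma \ref{lem:bump}. The $l$-th summand has expectation
\[
p_l+\theta_l^2p_l'-2\theta_l^2p_l=(1-\theta_l^2)p_l+\theta_l^2(p_l'-p_l).
\]
Since $r(A)=|\theta|^2+\sum_{l\in A}(1-\theta_l^2)$ and $\hat A(T_1)\subseteq\hat A(T_1+T_2)$, summing over $l$ gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
The set $\hat A(T_1)$ is a union of at least one of the $A_k$, and hence is one of them. Thus $r(\hat A(T_1))\ge r^*$, and \eqref{eq:identity} gives $L\ge r^*$.

Now take a penalized criterion with $\PP(\hat m=k)>0$ for some $A_k\ne U$. Ties have probability zero, because the difference of two empirical risks is a nonzero quadratic form in $y$. Almost surely on $\{\hat m=k\}$, we therefore have $\hat A(t)=A_k$ for all small $t>0$ and $\hat A(t)=U$ for all large $t$. It follows that both of the events
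\[
\{\hat A(T_1)=U\}\qquad\text{and}\qquad\{\hat A(T_1)=A_k,\ \hat A(T_1+T_2)=U\}
\]
have positive probability. Suppose that $L=r^*$. By \eqref{eq:identity}, the first event forces $r(U)=r^*$, and the second forces $\theta_l=0$ for $l\in U\setminus A_k$. But then $r_k<r(U)=r^*$, a contradiction. Finally, if $\pi_k=\lambda d_k$ with $\lambda>0$ and $M\ge2$, then $U$ is not selected when $|y|^2<\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
We may assume that $D>0$. The criterion enters only through the following lemma, a quantitative form of the optimality of gradients of convex functions as transport maps.

\begin{lemma}\label{lem:exchange}
Let $z'\sim\N(0,I_n)$ be coupled with $z$ in any way, and let $\delta=z'-z$. Then
\[
\E|P\delta|^2\le2\sqrt{L\,\E|\delta|^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
Let $F(y)=\max_k(|P_ky|^2-\pi_k)$. Using the model selected at $y$ as a candidate at $y+\delta$ gives
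\[
F(y+\delta)\ge F(y)+2Py\cdot\delta+|P\delta|^2.
\]
Since $y+\delta$ and $y$ have the same law, $\E F(y+\delta)=\E F(y)$ and $\E[\theta\cdot\delta]=0$. Hence $\E|P\delta|^2\le-2\E[(Py-\theta)\cdot\delta]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Let $w$ and $w'$ be standard Gaussian vectors, independent of each other and of $z$, and let $v=Pw$. For $t\ge0$, define
\[
\mmse(t)=\E\big|v-\E[v\mid tv+w']\big|^2,\qquad J(t)=I(v;tv+w'),
\]
and set
\[
\Gamma=\sup_{t>0}\;t^2\mmse(t)^3.
\]
The estimators $0$ and $(tv+w')/t$ show that $\mmse(t)\le\min\{D,n/t^2\}$, so $\Gamma\le nD^2$. Revealing $P$ can only reduce the error, and $v\sim\N(0,P)$ given $P$. Hence $\mmse(t)\ge D/(1+t^2)>0$. Taking $t^2=1/2$, we obtain
\begin{equation}\label{eq:gamma}
\tfrac{4}{27}D^3\le\Gamma<\infty.
\end{equation}
The identity of \citet{guo2005}, valid for any input with finite second moment, states that $J(s)=\int_0^st\mmse(t)\,dt$. By definition, $\mmse(t)\le\Gamma^{1/3}t^{-2/3}$. For any $\rho>0$, the choice $s^2=\Gamma/\rho^3$ therefore gives
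\begin{equation}\label{eq:scale}
\mmse(s)\le\rho,\qquad J(s)\le\tfrac34\Gamma^{1/3}s^{4/3}=\frac{3\Gamma}{4\rho^2}.
\end{equation}

\begin{lemma}\label{lem:coupling}
Fix $t>0$ and write $m=\mmse(t)$. There is a coupling of $z$ with $z'\sim\N(0,I_n)$ such that $\delta=z'-z$ satisfies
\[
\E|P\delta|^2\ge\frac{t^2m^2}{4D},\qquad\sqrt{\E|\delta|^2}\le\big(\sqrt{96}+\sqrt2\big)\frac{\sqrt\Gamma}{m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
\emph{Step 1: a fine description of $v$.} Choose $s$ as in \eqref{eq:scale} with $\rho=m/8$. Given $sv+w'$, draw $\tilde v$ from the conditional law of $v$, using fresh randomness. Then $\tilde v$ has the same law as $v$, and
\begin{equation}\label{eq:fine}
\E|v-\tilde v|^2=2\mmse(s)\le\frac m4,\qquad I(z;\tilde v)\le J(s)\le\frac{48\Gamma}{m^2}.
\end{equation}
The second bound uses the data processing inequality for the Markov chain $z\to v\to sv+w'\to\tilde v$.

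\emph{Step 2: decoupling.} By \citet{talagrand1996}, any law on $\R^n$ can be coupled with $\N(0,I_n)$ so that the mean squared distance is at most twice its relative entropy with respect to $\N(0,I_n)$. Apply this to the conditional law of $z$ given $\tilde v$, choosing optimal couplings measurably \citep[Corollary 5.22]{villani2009}. We obtain $\tilde z\sim\N(0,I_n)$, independent of $\tilde v$, with
\begin{equation}\label{eq:move1}
\E|\tilde z-z|^2\le2I(z;\tilde v)\le\frac{96\Gamma}{m^2}.
\end{equation}
Replacing $(v,\tilde v)$ by $(-v,-\tilde v)$ if necessary, we may assume that
\begin{equation}\label{eq:sign}
\E[v\cdot(\tilde z-z)]\ge0.
\end{equation}
This replacement preserves the relation $Pv=v$, the bounds \eqref{eq:fine}, and the independence of $\tilde v$ and $\tilde z$. It also preserves the laws of $v$ and $\tilde v$, which are symmetric.

\emph{Step 3: resampling.} Let $x=t\tilde v+\tilde z$ and $e=\tilde v-\E[\tilde v\mid x]$. Since $\tilde z$ is independent of $\tilde v$, we have $\E|e|^2=\E[\tilde v\cdot e]=m$. Given $x$, draw $v'$ from the conditional law of $\tilde v$, again using fresh randomness, and set $z'=x-tv'$. The pairs $(x,v')$ and $(x,\tilde v)$ have the same law, so $z'\sim\N(0,I_n)$. Moreover, $z'-\tilde z=t(\tilde v-v')$, and hence
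\[
\E|z'-\tilde z|^2=2t^2m\le\frac{2\Gamma}{m^2}.
\]
Together with \eqref{eq:move1}, this proves the second claim.

For the first claim, note that $v'$ is conditionally independent of $v$ given $x$. By \eqref{eq:fine} and the Cauchy--Schwarz inequality,
\[
\E[v\cdot(\tilde v-v')]=\E[v\cdot e]=m+\E[(v-\tilde v)\cdot e]\ge m-\sqrt{\frac m4\cdot m}=\frac m2.
\]
Multiplying by $t$ and adding \eqref{eq:sign} gives $\E[v\cdot\delta]\ge tm/2$. On the other hand, $\E[v\cdot\delta]=\E[v\cdot P\delta]\le\sqrt{D\,\E|P\delta|^2}$.
\end{proof}

Since $8(\sqrt{96}+\sqrt2)<90$, Lemmas \ref{lem:exchange} and \ref{lem:coupling} yield
\[
t^2\mmse(t)^3\le90D\sqrt{L\Gamma}\qquad\text{for every }t>0.
\]
Taking the supremum over $t$ and using $0<\Gamma<\infty$, we find that $\Gamma\le8100D^2L$. By \eqref{eq:gamma}, this gives $D\le54675L$.

Finally, choose $s$ as in \eqref{eq:scale} with $\rho=\epsilon D$. The vector $\zeta=\E[v\mid sv+w']$ is feasible in the definition of $\mathcal{I}(\epsilon)$, so
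\[
\mathcal{I}(\epsilon)\le J(s)\le\frac{3\Gamma}{4\epsilon^2D^2}\le\frac{6075L}{\epsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We begin with \eqref{eq:multiplicative}. By \eqref{eq:loss},
\[
\E[r_{\hat m}]=\E|Q_{\hat m}\theta|^2+D\le L+D.
\]
In general, $D\le54675L$ by Theorem \ref{thm:size}. For an orthogonal collection, \eqref{eq:identity} and the inequality $r(A)\ge\#A$ give $L\ge\E[\#\hat A(T_1)]\ge D$. These bounds yield the two stated values of $c$.

For \eqref{eq:additive}, we need the following lemma.

\begin{lemma}\label{lem:convex}
Let $Z\sim\N(0,I_N)$, and let $K\subseteq\R^N$ be convex with $q=\PP(Z\in K)>0$. Then
\[
\E\big[|Z|^2\mid Z\in K\big]\le N+2\log(1/q).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
By \citet{brascamp1976}, a standard Gaussian vector conditioned on a convex set has covariance matrix at most $I_N$. It remains to bound the conditional mean $a$. Jensen's inequality gives
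\[
e^{|a|^2}\le\E\big[e^{a\cdot Z}\mid Z\in K\big]\le e^{|a|^2/2}/q,
\]
so that $|a|^2\le2\log(1/q)$.
\end{proof}

The event $\{\hat m=k\}$ is defined by the constraints $|P_jy|^2\le|P_ky|^2+\pi_j-\pi_k$ for $j\ne k$, with strict inequality when $j<k$. Fix $P_kz$. The right side of each constraint is then constant, and the left side is a convex function of $Q_kz$. The event therefore confines $Q_kz$ to a convex set. Moreover, $Q_kz$ is a standard Gaussian vector in a space of dimension $n-d_k$, independent of $P_kz$.

Let $q_k=\PP(\hat m=k\mid P_kz)$ and $\bar q_k=\PP(\hat m=k)$. By Lemma \ref{lem:convex} and the concavity of $q\log(1/q)$,
\[
\E\Big[\big(|Q_kz|^2-(n-d_k)\big)\mathbf{1}(\hat m=k)\Big]\le2\,\E\big[q_k\log(1/q_k)\big]\le2\bar q_k\log(1/\bar q_k).
\]
By \eqref{eq:loss},
\[
|P_ky-\theta|^2=r_k+\big(|z|^2-n\big)-\big(|Q_kz|^2-(n-d_k)\big).
\]
The middle term does not depend on $k$ and has mean zero. Summing over the events $\{\hat m=k\}$ and applying Jensen's inequality, we obtain
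\[
L\ge\sum_{k:\,\bar q_k>0}\bar q_k\big(r_k+2\log\bar q_k\big)=-2\sum_{k:\,\bar q_k>0}\bar q_k\log\frac{e^{-r_k/2}}{\bar q_k}\ge-2\log\sum_{k=1}^Me^{-r_k/2}.
\]
The last sum is at most $Me^{-r^*/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both parts, the models are hyperplanes $u^\perp$ with $|u|=1$. The penalties are equal, so the criterion minimizes $|u\cdot y|$. By \eqref{eq:loss}, the model $u^\perp$ has loss
\begin{equation}\label{eq:hyper}
(u\cdot\theta)^2+|z|^2-(u\cdot z)^2
\end{equation}
and risk $(u\cdot\theta)^2+n-1$.

For (i), take $n=M$, let $u$ range over the coordinate vectors, and let $\theta=(a,\dots,a)$. Then $r^*-L=\E[z_{\hat m}^2]-1$. Whenever $a>\max_k|z_k|$, we have $z_{\hat m}=\min_kz_k$. Letting $a\to\infty$ gives the stated limit, by dominated convergence and symmetry. Its values for $M=3$ and for large $M$ are standard moments of normal order statistics.

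For (ii), fix $\beta\in(0,1)$ and $n\ge3$. Take $\theta=(n,0,\dots,0)$ and $b=\sqrt{(1-\beta)n}$, and let $S$ be the set of unit vectors with $u\cdot\theta=b$. Every finite subset of $S$ gives a collection with $r^*=(2-\beta)n-1$. For $u\in S$ we have $u\cdot z=u\cdot y-b$, so \eqref{eq:hyper} is at most
\[
|z|^2+\min\{b^2,\,2b\,|u\cdot y|\}.
\]
As $u$ ranges over $S$, the values $u\cdot y$ fill the interval with center $b(1+z_1/n)$ and half-length
\[
\sqrt{(1-b^2/n^2)(z_2^2+\dots+z_n^2)}.
\]
After division by $\sqrt n$, these converge in probability to $\sqrt{1-\beta}$ and $1$. For all large $n$, the interval therefore contains $0$ with probability at least $1-\beta$. Fix such an $n$, and let the finite subset increase to a dense subset of $S$. When the interval contains $0$, the smallest value of $|u\cdot y|$ tends to zero. Dominated convergence gives $\limsup L\le n+\beta b^2$, and hence
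\[
\limsup\frac{L}{r^*}\le\frac{(1+\beta)n}{(2-\beta)n-1}.
\]
This is less than $1/2+\eta$ when $\beta$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stack}]
For nested models, the risk of the stack is at most $r^\circ+4\E[\hat s]$ by \citet[Theorem 8.1]{chen2023}. For arbitrary subspaces, it is at most $r^\circ+CM$ by \citet[Theorem 2]{peng2026}. Combining these with Theorem \ref{thm:nested} and \eqref{eq:additive}, respectively, proves the two comparisons.

Next, the estimator $aP_{m^*}y$ with $0\le a\le1$ has risk $|Q_{m^*}\theta|^2+(1-a)^2|P_{m^*}\theta|^2+a^2d_{m^*}$. The minimum over $a$ is $r^*-d_{m^*}^2/(d_{m^*}+|P_{m^*}\theta|^2)$, which gives the bound on $r^*-r^\circ$.

It remains to show that, for nested models, the stack has risk at least $r^\circ$. By \citet[Section 10]{chen2023}, the stack is the average of the fits selected with penalties $\Lambda d_k$, where $\Lambda$ is a random variable independent of the data. Write $\hat A_\Lambda(t)$ for the corresponding enlarged model, and let $a_l(t)=\PP_\Lambda(l\in\hat A_\Lambda(t))$, where the probability is over $\Lambda$ only. The $l$-th coordinate of the stack is $a_l(0)y_l$. By Lemma \ref{lem:bump}, adding $t$ to $y_l^2$ turns $a_l(0)$ into $a_l(t)$. Lemma \ref{lem:chisq} then shows that the risk of the stack is
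\begin{align*}
&|\theta|^2+\sum_{l\in U}\E\big[a_l(T_1)^2+\theta_l^2a_l(T_1+T_2)^2-2\theta_l^2a_l(T_1)\big]\\
&\qquad\ge\E\Bigg[|\theta|^2+\sum_{l\in U}\Big((1+\theta_l^2)a_l(T_1)^2-2\theta_l^2a_l(T_1)\Big)\Bigg],
\end{align*}
because $a_l$ is nonnegative and nondecreasing. The expression inside the last expectation is the risk of a fixed-weight combination, evaluated at the weights $\alpha_k=\PP_\Lambda(\hat A_\Lambda(T_1)=A_k)$. These weights lie in the simplex, so the expression is at least $r^\circ$.
\end{proof}

\end{document}
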